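# The Price of Sensing: Optimal Regret for Bandits on a Moving Subspace

Claude

*Autonomous unpublished manuscript*

## Abstract

In a piecewise low-rank linear bandit, the reward vector in $\mathbb R^d$ stays in a rank-$r$ subspace during each of $K$ segments, and the learner may give up a round and a fee $c$ for an isotropic probe. The known regret bound with probes is $\widetilde O(r\sqrt{KT}+(rd)^{1/3}K^{1/3}T^{2/3})$. It requires the segment boundaries, an eigengap, well-conditioned played actions and a long horizon. We remove all four requirements and determine the optimal rate. Write $a=1+c$. **(i) Constant means.** An efficient algorithm that knows neither the boundaries, $K$ nor $r$ has regret $\widetilde O((adK)^{1/3}T^{2/3})$. For oblivious sets of $N$ actions, $d$ is replaced by $\log N$, so the bound is free of both rank and dimension. **(ii) Drifting means.** Under within-segment variation $V$, a second algorithm has regret $\widetilde O\big((adrK)^{1/3}T^{2/3}+\min\{r^{2/3}V^{1/3}T^{2/3},(arV)^{1/4}T^{3/4}\}\big)$, with no excitation assumption. **(iii) Lower bounds.** The better of the two bounds, capped at $T$, is minimax optimal up to logarithms, jointly in $d,r,K,V,c$ and $T$, whenever $a\le d$ and $T\le Kd^4/a^2$. For constant means and given boundaries we find the minimax rate at every horizon.

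## 1 Introduction

A decision system with many features may face a new environment before its own actions have taught it the old one. If it can pay for exploratory queries, it has to decide how many to buy and when. The answer should depend on the price, on the pace of change and on the number of directions in which change occurs.

Formally, playing $x_t$ returns $y_t=x_t^\top\theta_t+\varepsilon_t$, and the mean of $\theta_t$ lies in a subspace that is replaced at unknown times. Anonymous (2027) introduced this model with priced probes, together with the algorithm SPSC. Their main theorem (Theorem 4.1 there) treats means that are constant within segments. For a fixed fee, it bounds the costed regret by
$$\widetilde O\Big(r\sqrt{KT/\kappa_z}+(\lambda_{\min}^2\kappa_z)^{-1/3}(rdK)^{1/3}T^{2/3}\Big).\tag{1}$$
Here $\lambda_{\min}$ is the eigengap of the second moment of $\theta_t$, and $\kappa_z\le1$ is an assumed lower bound on the conditioning of the actions SPSC plays. The boundaries are given, and $T$ must exceed a threshold. Their extension to unknown boundaries needs long segments and detectable changes. Their extension to drift adds $\widetilde O(r^{2/3}V^{1/3}T^{2/3})$ and needs every latent direction to be excited. They prove no regret lower bound.

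**Related work.** *Nonstationary linear bandits pay for the ambient dimension.* Restarting OFUL (Abbasi-Yadkori et al., 2011) at the boundaries costs $\widetilde O(d\sqrt{KT})$. With changing action sets and total path length $P$, Hu et al. (2026) obtain $\widetilde O(d\sqrt T+d^{5/6}P^{1/3}T^{2/3})$. *Lifelong bandits rely on task boundaries.* Duong et al. (2024; 2026) learn a shared subspace without a diversity assumption, for announced tasks and ellipsoidal action sets. *Paid observations explain the exponent $2/3$.* It arises against a fixed comparator in Seldin et al. (2014) and Baudry et al. (2025). Appendix A credits the techniques we borrow.

**Contributions.**

- **What does an unknown change cost? (Theorem 4.1).** We replace (1) by $\widetilde O((asK)^{1/3}T^{2/3})$, where $s\le3d$ measures the size of the action sets. The changes may have any sizes and spacings, and their number is unknown.
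- **When does the rank matter? (Theorem 4.2).** It matters only under drift. We track the subspace without an eigengap and exploit it without a conditioning assumption. For fast drift, probes beat the best probe-free rate, even that of a learner who is told the subspace.
- **Can any learner do better? (Theorem 4.3, Corollary 4.4).** We prove matching lower bounds. For a bounded fee, they cover up to constants every horizon at which (1) improves on restarted OFUL.

**Table 1: Regret for constant means,** with a bounded fee and logarithms omitted.

| Method | Boundaries | Further conditions | Regret |
|---|---|---|---|
| Restarted OFUL | given | none | $d\sqrt{KT}$ |
| SPSC | given | eigengap, conditioning, large $T$ | $r\sqrt{KT}+(rdK)^{1/3}T^{2/3}$ |
| **Algorithm 1** | unknown | none | $(dK)^{1/3}T^{2/3}$ |
| **Algorithm 1** | unknown | $N$ oblivious actions | $(K\log N)^{1/3}T^{2/3}$ |
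| **Lower bound** | given | arbitrary action sets | $\min\{T,(dK)^{1/3}T^{2/3},d\sqrt{KT}\}$ |

## 2 Setting and Probe-Based Estimation

**Piecewise low-rank model.** Let $d\ge2$, $1\le r\le d$ and $1\le K\le T$. In round $t$ the learner sees a nonempty compact subset $\mathcal A_t$ of the unit ball, which may depend on the past. It then plays $x_t$ and observes $y_t=x_t^\top\theta_t+\varepsilon_t$.

The pair $(\theta_t,\varepsilon_t)$ has a law fixed in advance. It is independent of the past, of $\mathcal A_t$ and of the learner's randomness. We assume that $\|\theta_t\|\le1$ and that $\varepsilon_t$ is centered and 1-sub-Gaussian. Put $\mu_t=\mathbb E\theta_t$.

The horizon splits into at most $K$ segments $\mathcal I_k$. On each, the vectors $\mu_t$ span at most $r$ dimensions, and
$$\sum_k\ \sum_{t,t+1\in\mathcal I_k}\|\mu_{t+1}-\mu_t\|\le V.$$
This contains the models of the SPSC regret theorem ($V=0$) and of its drift corollary, with their norm and noise bounds normalized to one.

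**Probes and costed regret.** The learner either chooses $x_t\in\mathcal A_t$ or probes. A probe plays and reveals a fresh vector $x_t=u_t$, uniform on the sphere of radius $\sqrt d$. With $\mathcal T$ the set of probe rounds,
$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}x^\top\mu_t-x_t^\top\mu_t\Big)+c|\mathcal T|,\qquad a:=1+c.$$

**Size of the action sets.** Define the seminorm $\|v\|_t=\max_{x\in\mathcal A_t}|x^\top v|$. The action sets have *size* $s$ if there are deterministic subsets $\mathcal N_t$ of the unit ball with
$$|\mathcal N_t|\le2^s,\qquad \|v\|_t\le2\max_{x\in\mathcal N_t}|x^\top v|\quad\text{for all }v.$$
A $1/2$-net of the sphere shows that $s=3d$ is always valid. Oblivious sets of at most $N$ actions have size $\log_2N$.

**Linear probe estimator.** For an interval $I$ of probe rounds, let
$$Z_I=\frac1{|I|}\sum_{t\in I}y_tu_t,\qquad\bar\mu_I=\frac1{|I|}\sum_{t\in I}\mu_t.$$
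Since $\mathbb E\,u_tu_t^\top=I_d$, the vector $Z_I$ is unbiased for $\bar\mu_I$. Its error in any fixed direction is of order $|I|^{-1/2}$, whatever $d$ is (Lemma B.1). We use it in place of the squared rewards of SPSC.

Throughout, $C,C_0,C_1$ are large absolute constants, and $C$ may change between lines. The notation $\widetilde O$ hides only absolute constants and powers of $\iota:=\log(2dT/\delta)$. Powers of two may have negative exponents.

## 3 Algorithms

**Design challenges.** *Changes have unknown sizes.* An error of size $\Delta$ takes about $\Delta^{-2}$ probes to see, so Algorithm 1 runs random checks at every scale. *Weak directions cannot be identified.* Algorithm 2 therefore aims only to keep $\mu_t$ close to its estimated subspace on average over time. *Regression amplifies subspace error.* This costs SPSC a factor $\sqrt{r/\kappa_z}$. We avoid it by enlarging the subspace until it nearly commutes with the design covariance.

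**Algorithm 1 (random audits).** The inputs are $T,c,s,\delta$. Set $h=\lceil C_0(s+\log(2T/\delta))\rceil$. Start with $\alpha$ equal to the least power of two that is at least $(ah/T)^{1/3}$.

While $\alpha\le1/2$, run a *phase* of $\lceil\alpha^3T/(ah)\rceil$ cycles and then double $\alpha$. Once $\alpha\ge1$, play arbitrary actions. Stop after round $T$. A *cycle* runs as follows.

1. *Calibrate.* Probe on the next $h/\alpha^2$ rounds $I$ and set $\widehat\mu=Z_I$.
2. *Free round.* At the next round $t$, observe $\mathcal A_t$. Select at most one scale from $\{\alpha,2\alpha,4\alpha,\dots,1\}$, choosing $\Delta$ with probability $\alpha^2\Delta/(ah)$. These probabilities sum to at most $1/2$.
3. If no scale is selected, play a maximizer of $x^\top\widehat\mu$ over $\mathcal A_t$ and return to step 2.
4. *Audit.* If $\Delta$ is selected, probe on $I=[t,t+h/\Delta^2)$. If $\|Z_I-\widehat\mu\|_t>3\Delta$, end the cycle. Otherwise return to step 2.

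A round takes $O(d+\log T)$ operations and at most two linear maximizations over an action set.

**Algorithm 2 (subspace tracking).** The inputs are $T,c,r,K,V,\delta$. The boundaries are not given. Define
$$\Psi_3=\min\{r^{2/3}V^{1/3}T^{2/3},\ (arV)^{1/4}T^{3/4}\}.$$
Let $\alpha$ be the least power of two with $\alpha T\ge\max\{(adrK)^{1/3}T^{2/3},\Psi_3\}$. If $\alpha>1$, play arbitrary actions. Otherwise round $a,d,r$ up to powers of two $\bar a,\bar d,\bar r$ and set
$$p=\alpha/\bar a,\qquad n_0=\bar r/\alpha^2,\qquad L=\min\{\bar rn_0,\ n_0/p\},\qquad H=\bar dn_0/p.$$
Cut time into *epochs* of length $H$ and *blocks* of length $L$. The *scales* are the powers of two $n$ from $n_1:=\max\{1,pL\}$ to $n_0$.

*Tracking.* For each scale $n$, cut each epoch into *strata* of length $n/p$, and cut each stratum into *cells* of length $n$. Independently in each stratum, select one cell uniformly and probe throughout it. Overlapping cells share probes.

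Let $Y_n$ have as columns the estimates $Z_I$ of the selected scale-$n$ cells in the completed strata of the current epoch. Let $U_n$ be the span of its left singular vectors whose singular values exceed
$$\tau_n=C_1\iota^{3/2}\sqrt{pH}/n.$$
The working subspace is $U=\sum_nU_n$, with orthogonal projector $P$. It is constant on each block, because strata are unions of blocks.

*Exploitation.* Each block uses one of two rules.

**(P)** If $L=n_0/p$, also probe on the first $n_0$ rounds $I$ of the block. On the non-probe rounds, maximize $x^\top PZ_I$.

**(W)** Otherwise put $\eta=L^{-1/2}$. Take an $\eta$-net $\mathcal V$ of the unit ball of $U$ with at most $(3/\eta)^{\dim U}$ points, each of initial weight one. On each non-probe round, proceed as follows.

1. Let $x_v$ maximize $x^\top v$ over $\mathcal A_t$, and let $q$ be the normalized weights. Draw $v\sim q$ and play $x_t=x_v$.
2. Put $\Sigma=\sum_vq_vx_vx_v^\top$ and $\Lambda=\Sigma+\eta^2I_d$. Let $\Pi_i$ be the spectral projector of $\Lambda$ for $[2^i\eta^2,2^{i+1}\eta^2)$. Let $Q$ be the orthogonal projector onto $\bigoplus_{i\ge0}\Pi_iU$.
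3. Put $\widehat\theta=Q\Lambda^{-1}x_ty_t$ and $\omega_v=x_v^\top Q\Lambda^{-1}Qx_v$. Multiply the weight of every $v$ by $e^{g_v}$, where $g_v=\psi(\eta x_v^\top\widehat\theta)+5\eta^2\omega_v$ and $\psi$ clips to $[-1,1]$.

## 4 Regret guarantees

**Assumptions.** All results use only the model of §2.

**Theorem 4.1 (Regret of Algorithm 1).** *Let the action sets have size $s$. For every $T$ and every $z\ge1$, with probability at least $1-\delta-3e^{-z}$,*
$$R_T\le C\Big[(ahK)^{1/3}T^{2/3}+(ahV)^{1/4}T^{3/4}+z(ah)^{1/3}T^{2/3}\Big].$$
*With $\delta=T^{-2}$ we have $h=O(s+\log 2T)$, and*
$$\mathbb ER_T\le C\big[(ahK)^{1/3}T^{2/3}+(ahV)^{1/4}T^{3/4}\big].$$

**Reading the bound.** Take $V=0$ and $s=3d$. Compared with (1), the term $r\sqrt{KT}$ and the factor $(r/(\lambda_{\min}^2\kappa_z))^{1/3}$ are both gone, although the learner is told less. For oblivious finite action sets, $d$ does not appear even in a logarithm.

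**Theorem 4.2 (Regret of Algorithm 2).** *For every $T$, with probability at least $1-\delta$,*
$$R_T=\widetilde O\Big((adrK)^{1/3}T^{2/3}+\min\big\{r^{2/3}V^{1/3}T^{2/3},\ (arV)^{1/4}T^{3/4}\big\}\Big).$$

The first entry of the minimum is the probe-free lower bound of Cheung et al. (2019) in a known $r$-dimensional space. The second entry is smaller when $T<r^5V/a^3$.

To state the lower bounds, define
$$\Psi_1=(adK)^{1/3}T^{2/3},\qquad\Psi_2=\min\{(adrK)^{1/3}T^{2/3},\ (adV)^{1/4}T^{3/4}\},$$
$$\Psi=\min\big\{T,\ \max(\Psi_1,\Psi_2,\Psi_3)\big\}.$$

**Theorem 4.3 (Lower bounds).** *Fix any learner, even one that is given the boundaries and all action sets in advance.*

1. *Let $s\in\{1,\dots,d-1\}$, and suppose that $s=d-1$ or $c\le1$. Some instance with $V=0$, rank one and $2^s$ oblivious actions per round has*
$$\mathbb ER_T\ge C^{-1}\min\big\{T,\ (asK)^{1/3}T^{2/3},\ \sqrt{sdKT}\big\}.$$
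2. *If $\Psi\ge aT/d$, some instance with parameters $(d,r,K,V)$ has $\mathbb ER_T\ge\Psi/32$.*

**Corollary 4.4 (Minimax expected regret).**

1. *For arbitrary action sets, the minimax regret is $\widetilde\Theta(\Psi)$ whenever $\Psi\ge aT/d$, with or without given boundaries. The condition holds if $a\le d$ and $T\le Kd^4/a^2$.*
2. *For arbitrary action sets, $V=0$ and given boundaries, it is $\widetilde\Theta(\min\{T,(adK)^{1/3}T^{2/3},d\sqrt{KT}\})$ for all $T$ and $c$.*
3. *For $V=0$, $c\le1$ and oblivious sets of $N$ actions with $2\le N\le2^{d-1}$, it is $\widetilde\Theta(\min\{T,(K\log N)^{1/3}T^{2/3}\})$ whenever $T\le Kd^3\log N$.*

*If $V=0$ and $\log T\le d$, part 1 holds up to absolute constants.*

**Reading the rate.** The term $\Psi_1$ pays for one new vector per segment. The term $\Psi_2$ pays for the further directions that drift exposes, at most $r$ per segment. The term $\Psi_3$ pays for motion along directions already learned. Thus the factor $(rd)^{1/3}$ in (1) is too large for constant means. It becomes necessary once $V\gtrsim rK(adrK/T)^{1/3}$.

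The lower bounds also show how much probes are worth. Take $T=Kd^2$, $V=0$ and a bounded fee. Every learner that never probes has worst-case regret $\Omega(T)$, by Theorem 4.3(1) with $c\to\infty$. Algorithm 1 has regret $\widetilde O(Td^{-1/3})$.

## 5 Conclusion

With constant means, the optimal costed regret depends on the size of the action sets and not on the rank. Under drift it splits into a cost of acquiring directions and a cost of moving along them. Neither cost depends on an eigengap or on the conditioning of the played actions.

**Limitations and future work.** Algorithm 2 needs $r$, $K$ and $V$, and its rule (W) takes time exponential in $\dim U$. We do not determine the minimax rate under drift when $\Psi<aT/d$. Like the SPSC regret theorem, our results assume that the fluctuations of $\theta_t$ around its mean path are independent across rounds. We report no experiments.

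## A Related work in detail

**A.1 Costly information.** The balance between query cost and estimation error goes back to label-efficient prediction (Cesa-Bianchi et al., 2005). With given boundaries and $V=0$, explore-then-commit with $Z_I$ already attains the rate of Theorem 4.1. The work in that theorem lies in handling unknown changes and drift. Hao et al. (2020) found a similar transition between $T^{2/3}$ and $\sqrt T$ in sparse bandits.

**A.2 Nonstationary bandits.** Random checks at many scales are due to Auer et al. (2019), and were developed by Chen et al. (2019) and Wei and Luo (2021). Our audits adapt them to priced probes. They measure error on the current action set only, which is what removes $d$. Our lower bounds use Assouad's hypercube method and the grouping of coordinates of Chu et al. (2011).

**A.3 Learning and using a subspace.** Duong et al. (2024; 2026) explore randomly chosen tasks to avoid a diversity assumption, and our random cells play the same role. We combine them with singular value thresholding (Chatterjee, 2015) and the elliptical potential argument (Abbasi-Yadkori et al., 2011).

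Rule (W) is a linear version of EXP4 (Auer et al., 2002), with a variance bonus as in Bartlett et al. (2008) and truncation in the spirit of Catoni (2012). General misspecification is amplified by the square root of the dimension (Lattimore et al., 2020). The spectral enlargement in (W) avoids this because our misspecification is linear in the ambient features.

## B Proofs

Section B.1 collects the tools and §B.2 proves Theorem 4.1. Sections B.3 and B.4 prove the tracking and exploitation lemmas, which §B.5 combines into Theorem 4.2. Section B.6 proves the lower bounds and the corollary.

### B.1 Preliminaries and notation

We draw $u_t$ in every round, whether or not it is used. Then $Z_I=|I|^{-1}\sum_{t\in I}(u_t^\top\theta_t+\varepsilon_t)u_t$ is defined for every fixed interval and has independent summands. We write $\mathbb E_t$ for expectation given the past and $\mathcal A_t$.

The even moments of a coordinate of $u_t$ are at most those of a standard Gaussian, and the odd ones vanish. Hence $\mathbb Ee^{v^\top u_t}\le e^{\|v\|^2/2}$. It follows that
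$$R_T\le\sum_{t\notin\mathcal T}\Big(\max_{x\in\mathcal A_t}x^\top\mu_t-x_t^\top\mu_t\Big)+a|\mathcal T|+\Xi,\qquad\Xi:=-\sum_{t\in\mathcal T}u_t^\top\mu_t,\tag{2}$$
where $\Xi$ is a sum of 1-sub-Gaussian martingale differences. So $\mathbb E\,\Xi=0$, and $\Xi\le\sqrt{2Tz}$ with probability at least $1-e^{-z}$.

We also use repeatedly that a maximizer of $x^\top v$ over $\mathcal A_t$ has regret at most $2\|v-\mu_t\|_t\le2\|v-\mu_t\|$.

**Lemma B.1 (Probe averages).** *Fix an interval $I$ of length $n$. The covariance of $Z_I$ is at most $(C/n)I_d$. For fixed $\|x\|\le1$, with probability at least $1-2e^{-z}$,*
$$|x^\top(Z_I-\bar\mu_I)|\le C\big(\sqrt{z/n}+z/n\big).$$

*Proof.* The variable $(u_t^\top\theta_t+\varepsilon_t)(x^\top u_t)$ has mean $x^\top\mu_t$. It is a product of two variables with bounded sub-Gaussian norms, so its sub-exponential norm and its variance are bounded (Vershynin, 2018, Lemma 2.7.7). Bernstein's inequality (ibid., Theorem 2.8.1) says that the average of $n$ independent such variables is within $C(\sqrt{z/n}+z/n)$ of its mean with probability at least $1-2e^{-z}$. ∎

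**Lemma B.2 (Adapted sums).** *Let $X_t\in[0,b]$ be a finite adapted sequence with conditional means $m_t$. Each of the following holds with probability at least $1-e^{-z}$:*
$$\sum X_t\le2\sum m_t+bz,\qquad\qquad\sum m_t\le2\sum X_t+2bz.$$

*Proof.* On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So $\exp(\sum(X_t-2m_t)/b)$ and $\exp(\sum(m_t/2-X_t)/b)$ are supermartingales. Apply Markov's inequality. ∎

We will use the following consequence of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). If $X_j$ are independent positive semidefinite $d\times d$ matrices with $\|X_j\|\le R$, then
$$\Pr\Big(\Big\|\sum X_j\Big\|\ge x\Big)\le de^{-x/R}\qquad\text{for all }x\ge e^2\Big\|\sum\mathbb EX_j\Big\|.\tag{3}$$

### B.2 Proof of Theorem 4.1

Put
$$\alpha_*=\max\{(ahK/T)^{1/3},(ahV/T)^{1/4}\},\qquad b=(ah)^{1/3}T^{2/3}.$$
Every phase has $ah/\alpha^2\le b$.

Apply Lemma B.1 to all intervals and all points of all $\mathcal N_t$. There are at most $2^sT^3$ cases. For $C_0$ large, with probability at least $1-\delta$,
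$$\|Z_I-\bar\mu_I\|_t\le\sqrt{h/|I|}\qquad\text{for all }t\text{ and all }I\text{ with }|I|\ge h.\tag{4}$$
Below, Lemma B.2 is applied unconditionally, and its conclusions are intersected with (4).

*Step 1: the phases.* Suppose an audit $I$ at scale $\Delta$, started at $t$, ends a cycle that was calibrated on $I'$. By (4),
$$\|\bar\mu_I-\bar\mu_{I'}\|\ge\|\bar\mu_I-\bar\mu_{I'}\|_t>3\Delta-\Delta-\alpha\ge\alpha.$$
So the cycle contains a boundary or has variation above $\alpha$. Cycles are disjoint, so a completed phase satisfies $\alpha^3T/(ah)\le K+V/\alpha$. This gives $\alpha^3\le\alpha_*^3+\alpha_*^4/\alpha$, and hence $\alpha\le2\alpha_*$.

The initial value of $\alpha$ is also at most $2\alpha_*$. Therefore $\alpha\le4\alpha_*$ at all times. If $\alpha$ reaches $1$, the arbitrary actions cost at most $2T\le8\alpha_*T$.

*Step 2: calibrations.* A phase has at most $2\alpha^3T/(ah)$ cycles, and the values of $\alpha$ over the phases sum to at most $8\alpha_*$. So all calibrations together cost at most
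$$\sum_{\text{cycles}}ah/\alpha^2\le16\alpha_*T.\tag{5}$$

*Step 3: audits.* Let $X_t=ah/\Delta^2$ if an audit at scale $\Delta$ starts at $t$, and $X_t=0$ otherwise. Then $X_t\le b$ and $\mathbb E_tX_t\le\sum_{\Delta\ge\alpha}\alpha^2/\Delta\le2\alpha$. By Lemma B.2, audits cost at most $16\alpha_*T+bz$, outside an event of probability $e^{-z}$.

*Step 4: greedy rounds.* At a free round $t$, let $G_t\le2$ be the regret of the greedy action, whether or not it is played. Rounds with $G_t\le96\alpha_*$ contribute at most $96\alpha_*T$.

For any other free round, let $\Delta_t$ be the power of two with $12\Delta_t\le G_t<24\Delta_t$. Then $4\alpha_*<\Delta_t<1$ and $\|\widehat\mu-\mu_t\|_t\ge6\Delta_t$. Call the round *steady* if $I_t=[t,t+h/\Delta_t^2)$ lies within one segment and $\|\mu_{t'}-\mu_t\|\le\Delta_t$ for all $t'\in I_t$. Otherwise call it *unsteady*.

At most $nK$ windows of length $n$ run past the end of a segment. At most $nV/\Delta$ others have variation above $\Delta$, since each increment lies in at most $n$ windows. So unsteady rounds contribute at most
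$$\sum_{4\alpha_*<\Delta<1}24\Delta\cdot\frac h{\Delta^2}\Big(K+\frac V\Delta\Big)\le C\Big(\frac{hK}{\alpha_*}+\frac{hV}{\alpha_*^2}\Big)\le C\alpha_*^2T.$$
The sum runs over powers of two and is empty unless $\alpha_*<1$. It is therefore at most $C\alpha_*T$.

For steady rounds, let $X'_t=ah/\alpha^2$ if $t$ is steady and an audit at scale $\Delta_t$ starts at $t$. Let $X'_t=0$ otherwise. Steadiness is determined before the scale is drawn. On (4) we have $\Delta_t\ge\alpha$ by Step 1, so every steady round has
$$\mathbb E_tX'_t=\Delta_t\ge G_t/24.$$
On (4), such an audit ends its cycle, because
$$\|Z_{I_t}-\widehat\mu\|_t\ge6\Delta_t-\Delta_t-\Delta_t>3\Delta_t.$$
Thus $\sum X'_t\le16\alpha_*T$ by (5). Lemma B.2 now gives $\sum_{\text{steady}}G_t\le24(32\alpha_*T+2bz)$, outside an event of probability $e^{-z}$.

*Step 5: summation.* Since $b\ge\sqrt T$, (2) gives $R_T\le C(\alpha_*T+bz)$ with probability at least $1-\delta-3e^{-z}$.

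For the expectation, take $\delta=T^{-2}$. If $a>T$, the algorithm never probes and $R_T\le2T\le2\alpha_*T$. Otherwise the first two terms of (2) total at most $2aT\le2T^2$, so the failure of (4) contributes at most $2$. Integrating the tail in $z$ and using $\mathbb E\,\Xi=0$ finishes the proof. ∎

### B.3 Tracking without an eigengap

Assume $\alpha\le1$ in Algorithm 2, since otherwise Theorem 4.2 follows from $R_T\le2T$. The parameters satisfy
$$n_0\le L\le\alpha H,\qquad KH\le8T,\qquad LV\le4\alpha T.\tag{6}$$
For the analysis, repeat the last round's law until the horizon is a multiple $T'\le9T$ of $H$. This can only increase the first two terms of (2).

Let $\zeta_t=\|(I_d-P)\mu_t\|$, where $P$ is the projector in use at round $t$. In the first block of an epoch put $\nu_t=2$. Elsewhere let $\nu_t$ be the path length of $\mu$, including jumps at boundaries, over the union of the block containing $t$ and the preceding block. Each increment is counted by at most two blocks, so (6) gives
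$$\sum_t\nu_t\le2L(V+2K)+2LT'/H\le C\alpha T.\tag{7}$$

**Lemma B.3 (Cumulative subspace error).** *With probability at least $1-\delta/3$, the following holds in every epoch. If the epoch meets $k$ segments, then $\dim U\le C\iota rk$ throughout it, and*
$$\sum_{t\in\text{epoch}}\zeta_t\le\widetilde O(\alpha H\sqrt k)+\sum_{t\in\text{epoch}}\nu_t.$$

*Proof.* The means in the epoch span at most $\rho=\min\{d,rk\}$ dimensions. There are $O(\iota)$ scales and $O(T)$ selected cells in the whole run. All concentration bounds below are applied with $z=C\iota$, which allows a union bound over them. Fix a scale $n$. It has $J=pH/n\ge d$ strata.

*Noise.* Condition on the selected cells. Their errors $E_j=Z_{I_j}-\bar\mu_{I_j}$ are independent, with $\mathbb EE_jE_j^\top\preceq(C/n)I_d$. Lemma B.1, applied to each coordinate, gives $\|E_j\|^2\le R:=Cd\iota^2/n$ for all $j$. Apply (3) to the matrices $E_jE_j^\top\mathbf 1\{\|E_j\|^2\le R\}$. For $C_1$ large, this gives
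$$\Big\|\sum_jE_jE_j^\top\Big\|\le C(J/n+R\iota)\le C\iota^3J/n\le\tau_n^2.$$
So at all times $\|Y_n-M\|\le\tau_n$, where $M$ holds the corresponding true cell means.

*Thresholding.* Since $\operatorname{rank}M\le\rho$, Weyl's inequality gives $\dim U_n\le\rho$. Summing over scales proves the dimension bound. With $P_n$ the projector onto $U_n$,
$$\|(I_d-P_n)M\|\le\|(I_d-P_n)Y_n\|+\tau_n\le2\tau_n.\tag{8}$$
Put $S=MM^\top+\tau_n^2I_d$. Then $\|(I_d-P_n)S^{1/2}\|^2\le5\tau_n^2$. Let $\phi_{n,t}=\bar\mu_I^\top S^{-1}\bar\mu_I$, where $I$ is the scale-$n$ cell containing $t$ and $S$ is its value at time $t$. This cell lies within a block, and $U\supseteq U_n$. Hence
$$f_t:=(\zeta_t-\nu_t)_+\le\sqrt5\,\tau_n\sqrt{\phi_{n,t}}.\tag{9}$$

*Potential.* Write $\bar\phi=\min\{1,\phi\}$. Appending the mean of a selected cell to $M$ multiplies $\det S$ by $1+\phi$, and $\bar\phi\le2\log(1+\phi)$. So the sum of $\bar\phi$ over the selected cells is at most
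$$2\rho\log(1+J/\tau_n^2)\le C\rho\iota.$$
Given the earlier selections, the mean of $\bar\phi$ at the selected cell equals the average of $\bar\phi_{n,t}$ over its stratum. Lemma B.2 therefore yields
$$\sum_{t\in\text{epoch}}\bar\phi_{n,t}\le C\rho\iota\,n/p.\tag{10}$$

*Combining the scales.* We first show that $f_t\le2\tau_{n_1}$ always. If $n_1=1$, this holds because $\tau_1\ge1$. Otherwise the strata of scale $n_1$ are the blocks. In the first block $f_t=0$. In any later block, the preceding block has supplied a column of $M$ within $\nu_t$ of $\mu_t$, and (8) applies.

If $\phi_{n_0,t}\le1$, use (9) at scale $n_0$. If not, let $n$ be the smallest scale with $\phi_{n,t}>1$. Either $n=n_1$ and $f_t\le2\tau_n$, or (9) at scale $n/2$ gives $f_t\le\sqrt5\,\tau_{n/2}=2\sqrt5\,\tau_n$. In all cases,
$$f_t\le\sqrt5\,\tau_{n_0}\sqrt{\bar\phi_{n_0,t}}+2\sqrt5\sum_n\tau_n\bar\phi_{n,t}.$$
Sum over the epoch, using Cauchy–Schwarz on the first term and (10) on both:
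$$\sum_tf_t=\widetilde O\Big(\frac{\sqrt{pH}}{n_0}\sqrt{\frac{H\rho n_0}{p}}+\frac{\rho\sqrt{pH}}p\Big)=\widetilde O\Big(H\sqrt{\frac\rho{n_0}}+\frac{H\rho}{\sqrt{pH}}\Big).$$
Since $pH=\bar dn_0\ge\rho n_0$, the second term is at most the first. Finally, $\rho/n_0\le k\alpha^2$. ∎

### B.4 Exploiting an inexact subspace

**Lemma B.4 (No amplification of subspace error).** *Condition on the probe schedule and on the history before a block, and let $D=\dim U$. With probability at least $1-\delta'$, the regret of rule (W) on the non-probe rounds of the block is at most*
$$C(1+D)\sqrt L\,\log(3L/\delta')+4\sum_{t\in\text{block}}\zeta_t+2\sum_{t\in\text{block}}\nu_t.$$

*Proof.* Fix a non-probe round $t$.

*Variance.* The spectrum of $\Lambda$ lies in $[\eta^2,2]$, so at most $B=2+\log_2L$ of the $\Pi_i$ are nonzero. The range of $Q$ contains $U$ and has dimension at most $BD$. Also, $Q$ commutes with every $\Pi_i$.

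So $Q$ commutes with $\widetilde\Lambda=\sum_i2^i\eta^2\Pi_i$, which satisfies $\widetilde\Lambda\preceq\Lambda\preceq2\widetilde\Lambda$. Hence
$$\sum_vq_v\omega_v=\operatorname{tr}(Q\Lambda^{-1}Q\Sigma)\le2\operatorname{tr}(Q\widetilde\Lambda^{-1}Q\widetilde\Lambda)=2\operatorname{tr}Q\le2BD.\tag{11}$$
Moreover $\eta^2\omega_v\le1$. Since $\mathbb E_t[y_t^2\mid x_t]\le4$,
$$\mathbb E_t(x_v^\top\widehat\theta)^2\le4x_v^\top Q\Lambda^{-1}\Sigma\Lambda^{-1}Qx_v\le4\omega_v.$$

*Bias.* We have $\mathbb E_t\widehat\theta=Q\mu_t-\eta^2Q\Lambda^{-1}\mu_t$ and $\|(I_d-Q)\mu_t\|\le\zeta_t$. Cauchy–Schwarz and $\mu_t^\top\Lambda^{-1}\mu_t\le\eta^{-2}$ give
$$|x_v^\top(\mathbb E_t\widehat\theta-\mu_t)|\le\zeta_t+\eta\sqrt{\omega_v}\le\zeta_t+\eta(1+\omega_v).$$

*Weights.* For all real $x$ we have $e^{\pm\psi(x)}\le1\pm x+x^2$. Therefore
$$\mathbb E_te^{\pm\psi(\eta x_v^\top\widehat\theta)}\le1\pm\eta x_v^\top\mu_t+\eta\zeta_t+\eta^2+5\eta^2\omega_v.$$
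The lower sign gives
$$\mathbb E_te^{-g_v}\le\exp(-\eta x_v^\top\mu_t+\eta\zeta_t+\eta^2).\tag{12}$$
Because $\psi\le1$ and $\eta^2\omega_v\le1$, we also have $e^{g_v}\le e^{\psi(\eta x_v^\top\widehat\theta)}+C\eta^2\omega_v$. Let $W_t$ be the total weight and $\bar x_t=\sum_vq_vx_v$. The upper sign and (11) give
$$\mathbb E_t[W_{t+1}/W_t]\le\exp\big(\eta\bar x_t^\top\mu_t+\eta\zeta_t+C\eta^2(1+BD)\big).\tag{13}$$

*Summation.* Let $t_0$ be the first round of the block, and choose $v\in\mathcal V$ within $\eta$ of $P\mu_{t_0}$. Then $\|v-\mu_t\|\le\eta+\nu_t+\zeta_t$. So its recommendation $x_{t,v}$ at round $t$ has regret at most $2(\eta+\nu_t+\zeta_t)$.

Deterministically, $\sum_tg_{t,v}\le\log(W_{\rm end}/W_{\rm start})+\log|\mathcal V|$. Apply Markov's inequality to the supermartingales defined by (12) and (13). With probability at least $1-2\delta'/3$,
$$\sum_t(x_{t,v}-\bar x_t)^\top\mu_t\le2\sum_t\zeta_t+C\eta L(1+BD)+\frac{D\log(3/\eta)+2\log(3/\delta')}\eta.$$
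By Azuma's inequality, $\sum_t(\bar x_t-x_t)^\top\mu_t\le C\sqrt{L\log(3/\delta')}$ with probability at least $1-\delta'/3$. Add the three bounds and use $\eta=L^{-1/2}$. ∎

### B.5 Proof of Theorem 4.2

*Probes.* Each scale probes a fraction $p$ of the rounds, and so does rule (P). Hence $a|\mathcal T|\le C\iota apT'=\widetilde O(\alpha T)$.

*One block.* Under (P), the subspace is independent of the block's estimate $Z_I$. Apply Lemma B.1 to an orthonormal basis of $U$, with $z=C\iota$. This gives
$$\|PZ_I-\mu_t\|\le C\iota\sqrt{D/n_0}+\nu_t+\zeta_t,\qquad\text{where }\sqrt{D/n_0}\le\alpha\sqrt{D/r}.$$
Under (W), we have $\sqrt L=\alpha L/\bar r$, and we use Lemma B.4 with $\delta'=\delta/(27T)$. In either case, with probability at least $1-\delta/3$, the non-probe regret of every block is at most
$$\widetilde O\big((1+D/r)\alpha L\big)+4\sum_{t\in\text{block}}(\zeta_t+\nu_t).$$

*Sum over epochs.* By Lemma B.3, an epoch that meets $k$ segments contributes at most $\widetilde O(k\alpha H)+8\sum_{t\in\text{epoch}}\nu_t$. By (6),
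$$\sum_{\text{epochs}}kH\le KH+T'\le17T.$$
With (7), the non-probe regret is $\widetilde O(\alpha T)$. Finally, $\Xi=\widetilde O(\sqrt T)$ with probability at least $1-\delta/3$, and $\sqrt T\le\alpha T$. So (2) gives $R_T=\widetilde O(\alpha T)$, which is the claim. ∎

### B.6 Proofs of Theorem 4.3 and Corollary 4.4

**A hard block.** Take integers $j,G\ge1$ with $1+jG\le d$, and take $0<\gamma\le G^{-1/2}$. Reserve a coordinate $0$ and $G$ disjoint groups of $j$ further coordinates. With independent uniform signs $\sigma_i$ on the grouped coordinates, set
$$\theta_t=\mu=\frac1{\sqrt2}\Big(e_0+\frac\gamma{\sqrt j}\sum_i\sigma_ie_i\Big).$$
The rounds cycle through the groups. A round with group $g$ offers the $2^j$ actions
$$\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt j}\sum_{i\in g}\xi_ie_i\Big),\qquad\xi\in\{\pm1\}^g.$$
The noise is standard Gaussian. All these vectors have norm at most one.

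**Lemma B.5 (Regret on one block).** *Suppose the block has length $\ell$, with*
$$\ell\le\frac{aj}{2\gamma^3},\qquad\lceil\ell/G\rceil\le\frac{j^2}{2\gamma^2}.$$
*Then every learner has expected regret at least $\gamma\ell/4$, averaged over $\sigma$. If $j=G=1$, this remains true when $e_0$ is deleted from $\mu$.*

*Proof.* An action loses $\gamma/j$ for each wrong sign $\xi_i$. A probe loses $(1+\gamma)/2+c\ge a/2+\gamma/2$ in expectation. On probe rounds, define $\xi$ by independent fair coins, which accounts for the term $\gamma/2$. With $m$ the expected number of probes, the expected regret is at least
$$\frac{am}2+\frac\gamma j\sum_t\sum_{i\in g(t)}\Pr(\xi_{t,i}\ne\sigma_i).$$
If $m>j/(4\gamma^2)$, the first term exceeds $aj/(8\gamma^2)\ge\gamma\ell/4$.

Suppose instead that $m\le j/(4\gamma^2)$. Flipping $\sigma_i$ changes the law of the response to $x$ by Kullback–Leibler divergence $\gamma^2x_i^2/j$. A probe has $\mathbb Eu_i^2=1$. An action has $x_i^2=1/(2j)$ in at most $\lceil\ell/G\rceil$ rounds, and $x_i=0$ otherwise. By the chain rule, the divergence between the two laws of the history, averaged over $\sigma$, is at most
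$$\frac{\gamma^2m}j+\frac{\gamma^2\lceil\ell/G\rceil}{2j^2}\le\frac12.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/2$. So every sign is wrong with probability at least $1/4$, and the second term is at least $\gamma\ell/4$.

If $j=G=1$ and $e_0$ is deleted from $\mu$, the second term alone still bounds the regret from below. The divergence is then at most $\gamma^2\ell\le1/2$ for every $m$. ∎

We concatenate such blocks with independent signs. Earlier history is independent of the current signs, so the lemma applies to each block. The average regret is at least $\gamma T/4$, and some fixed choice of signs attains this.

**Proof of Theorem 4.3(1).** Use $K$ blocks of length at most $\ell=\lceil T/K\rceil\le2T/K$, each its own segment. Take $j=s$ and
$$\gamma=\tfrac18\min\big\{1,(as/\ell)^{1/3},\sqrt{sd/\ell}\big\},\qquad G=\min\big\{\lfloor(d-1)/s\rfloor,\lfloor\gamma^{-2}\rfloor\big\}.$$
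The first condition of Lemma B.5 is immediate.

For the second, note that $8\gamma\le\sqrt2\min\{1,s^2/\ell\}^{1/2}$ if $s=d-1$, and $8\gamma\le2^{1/3}\min\{1,s/\ell\}^{1/3}$ if $c\le1$. In both cases $8\gamma\le\sqrt2\,(s^2/\ell)^{1/4}$. Since $G\ge\min\{d/(4s),1/(2\gamma^2)\}$,
$$\gamma^2\lceil\ell/G\rceil\le\gamma^2+\max\{4s\gamma^2\ell/d,\ 2\gamma^4\ell\}\le\frac1{64}+\frac{s^2}{16}\le\frac{s^2}2.$$
So the regret is at least $\gamma T/4$, which is the claim. ∎

**Proof of Theorem 4.3(2).** Put $\beta=\Psi/T\in[a/d,1]$, $\gamma=\beta/8$ and $G=1$. For $k\in\{r,d\}$, to be chosen below, take $j=\max\{1,k-1\}\ge k/2$ and
$$\ell=\Big\lfloor\tfrac12\min\{aj/\gamma^3,\ j^2/\gamma^2\}\Big\rfloor\ \ge\ 4\min\{ak/\beta^3,\ k^2/\beta^2\}.$$
Use $\lceil T/\ell\rceil$ blocks of length at most $\ell$. The regret is at least $\gamma T/4=\Psi/32$. Each of the at most $T/\ell$ jumps has norm at most $\sqrt2\gamma$, so the total path length is at most $\beta T/\ell$. It remains to check that the instance belongs to the model. At least one of three cases holds.

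- *Case $\Psi\le\Psi_3$.* Take $k=r$ and a single segment, deleting $e_0$ from $\mu$ if $r=1$. The means span at most $r$ dimensions. The path length is at most $T\max\{\beta^4/(ar),\beta^3/r^2\}\le V$.
- *Case $\Psi\le\Psi_1$.* Take $k=d$. Since $\beta\ge a/d$, we have $\ell\ge4ad/\beta^3$, and so $T/\ell\le K$. Make each block a segment. There is no variation within segments.
- *Case $\Psi\le\Psi_2$.* Take $k=d$. Again $\ell\ge4ad/\beta^3$, and now $T/\ell\le rK$. Group the blocks into at most $K$ segments of at most $r$ blocks, so that each segment has rank at most $r$. The path length is at most $\beta^4T/(ad)\le V$. ∎

**Proof of Corollary 4.4.** All lower bounds come from Theorem 4.3, with $s=d-1$ in part 2 and $s=\lfloor\log_2N\rfloor$ in part 3. For the upper bounds, note first that a learner who never probes has regret at most $2T$.

For part 1, if $\Psi_2=(adV)^{1/4}T^{3/4}$, then Theorem 4.1 with $s=3d$ gives $\widetilde O(\Psi_1+\Psi_2)$. Otherwise Theorem 4.2 gives $\widetilde O(\Psi_2+\Psi_3)$. The latter also holds in expectation on taking $\delta=1/T$ in (2), because the bound on the probe cost of Algorithm 2 is deterministic. When $V=0$ and $\log T\le d$, we have $h=O(d)$, so Theorem 4.1 loses no logarithm.

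For part 2, take the better of Algorithm 1 and OFUL restarted at the boundaries. On a segment of length $\ell$ with a fixed bounded parameter, bounded actions and conditionally sub-Gaussian noise, OFUL has regret $\widetilde O(d\sqrt\ell)$ (Abbasi-Yadkori et al., 2011). This applies because $y_t-x_t^\top\mu_t$ is conditionally centered and $O(1)$-sub-Gaussian. Summing over segments gives $\widetilde O(d\sqrt{KT})$.

Part 3 follows from Theorem 4.1 with $s=\log_2N$. ∎
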